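\documentclass[a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}\,}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\hH}{\widehat{H}_{T,\Delta}}
\newcommand{\hZ}{\widehat{Z}_{T,\Delta}}
\newcommand{\zt}{\zeta_{T,\Delta}}
\newcommand{\BMO}{\mathrm{BMO}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{expl}{Example}[section]

\begin{document}
\begin{center}
\textbf{ON CROSS-CORRELOGRAM IRF ESTIMATORS OF TWO-OUTPUT SYSTEMS\\ AT A LAG WHERE THE GAUSSIAN LIMIT VANISHES}
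\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the cross-correlogram estimator of a square-integrable impulse response function (IRF) $H$ in a two-output linear system driven by a Wiener process. Its Gaussian limit vanishes at a lag about which $H$ is odd. We find the true rate of convergence at such a lag, and a necessary and sufficient condition for asymptotic normality. If the transfer function has bounded mean oscillation, a limit law always exists. It is Gaussian when $\int|t|H^2(t)\,dt=\infty$. Otherwise it is the law of a series of Laplace variables weighted by the Hankel singular values of the system, and all square-summable weights occur. Without the oscillation condition, we determine all laws that can arise along subsequences and show that a generic odd kernel produces every one of them. As applications, we prove that variable-width confidence bands calibrated by the Gaussian limit undercover, and we obtain limit laws for the delay estimator.
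\end{abstract}

\section{Introduction}
A classical way to identify a linear time-invariant system is to excite it by white noise and to correlate the response with a record of the excitation. In the single input--double output (SIDO) model, this record is itself the output of a controlled channel. One observes
$$
Y(t)=\int_{\R}H(t-s)\,dW(s),\qquad X_\Delta(t)=\int_{\R}g_\Delta(t-s)\,dW(s),\qquad t\in\R,
$$
where $W$ is a standard Wiener process, $H\in L_2(\R)$ is unknown, and the known even kernels $g_\Delta$ approach the Dirac delta as $\Delta\to\infty$. The estimator of $H$ is
$$
\hH(\tau)=\frac1T\int_0^TY(t+\tau)X_\Delta(t)\,dt .
$$
The finite-dimensional distributions of $\sqrt T(\hH-\E\hH)$ converge to those of a non-stationary Gaussian process $Z$ (Blazhievska and Zaiats 2018). Convergence in $C[a,b]$ under an entropy condition, together with confidence bounds, was obtained in (Blazhievska and Zaiats 2019). For related models, see (Buldygin and Zayats 1995), (Buldygin, Utzet and Zaiats 2004) and (Blazhievska 2020).

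The last example in (Blazhievska and Zaiats 2019) is the kernel $H(t)=(1-\cos\pi t)/(\pi t)$. The authors notice that $\Var Z(0)=0$ for this kernel. At the lag zero, their theorem therefore says only that the error is of smaller order than $T^{-1/2}$. We call such a lag \emph{degenerate} and ask: \emph{how large is the error at a degenerate lag, and which limit laws can it have?}

A lag is degenerate precisely when $H$ is odd about it. The products of input increments lying inside $[0,T]$ then cancel, and what remains is a bilinear form coupling $[0,T]$ with its complement. The study of this form gives the following answer, in which $T$ and $\Delta$ need not be linked.
\begin{itemize}
\item For every odd $H\in L_2(\R)$, there is an explicit equivalent of the variance. Asymptotic normality is decided by the mean oscillation of the transfer function (Theorem~\ref{thm:crit}).
\item For transfer functions in $\BMO$, and so for all stable systems, the limit law is either Gaussian or that of a weighted series of Laplace variables. Every such series occurs (Theorem~\ref{thm:dich}).
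\item In the whole of $L_2(\R)$, the subsequential limits form a larger explicit class, and a generic odd kernel attains all of it (Theorem~\ref{thm:univ}).
\item The error at the degenerate lag survives in the supremum of the standardised estimator, and it lowers the coverage of confidence bands (Theorem~\ref{thm:band}).
\end{itemize}
For the kernel quoted above, $T\hH(0)/\sqrt{\log T}$ converges in law to $N(0,3/\pi^2)$.

The nearest general theory is that of Toeplitz quadratic functionals, surveyed in (Ginovyan and Taqqu 2021). It provides central limit theorems with the normalisation $\sqrt T$, and non-central theorems under power-type assumptions on the spectra; see (Terrin and Taqqu 1990) and (Bai, Ginovyan and Taqqu 2015). We know of no earlier treatment of degenerate lags for arbitrary $L_2$ kernels. The form of a weak limit of double Wiener integrals is known (Nourdin and Poly 2012); our task is to decide which of these limits a cross-correlogram has, and when. The principle that a divergent variance and a bounded operator norm force normality is familiar from determinantal processes (Soshnikov 2002).

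Our tools come from operator theory. Lemma~\ref{lem:osc} is a finite-interval form of the link between Hankel operators and $\BMO$; compare (Rochberg 1987). Its lower bound uses the test functions of (Bonsall 1984). Kernels with given Hankel singular values are built by the balanced realisation method of (Ober 1987), developed further in (Megretskii, Peller and Treil 1995). Theorem~\ref{thm:univ} rests on a continuous version, derived below, of the inverse eigenvalue theorem for Toeplitz matrices (Landau 1994).

Section~2 fixes the setting. The limit laws are found in Section~3 and applied to confidence bands and delay estimation in Section~4. Section~5 works out examples, and Section~6 discusses the scope of the results. Remarks end with $\triangleleft$ and examples with $\Diamond$.

\section{Definitions and preliminaries}

\paragraph{Notations.} We write:
\begin{itemize}
\item $\|\cdot\|_p$ for the norm of $L_p(\R)$, $\|\cdot\|$ for the operator norm, $A^\top$ for the adjoint of $A$, and $\|\xi\|_\Omega=(\E\xi^2)^{1/2}$;
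\item $\phi^*(\lambda)=\int e^{-i\lambda t}\phi(t)\,dt$ for the Fourier--Plancherel transform, and $\I_E$ for the indicator of $E$;
\item $\osc(h,I)=\min_{z\in\mathbf C}\big(|I|^{-1}\int_I|h-z|^2\big)^{1/2}$ for a bounded interval $I$, and $\|h\|_{\BMO}=\sup_I\osc(h,I)$;
\item $\Rightarrow$ for convergence in law.
\end{itemize}
Unless a sequence is specified, limits are taken as $T\to\infty$ and $\Delta\to\infty$ independently. Along every sequence of pairs $(T,\Delta)$ considered below, both coordinates tend to infinity.

\paragraph{The model and the assumptions.} All kernels are real, and $H\in L_2(\R)$ is not the zero element. The controlled kernels satisfy
\begin{gather}
g_\Delta\in L_2(\R);\tag{1a}\\
g_\Delta\ \text{is even};\tag{1b}\\
M:=\sup\nolimits_\Delta\|g_\Delta^*\|_\infty<\infty;\tag{1c}\\
g_\Delta^*\to1\ \text{uniformly on bounded sets};\tag{1d}\\
m_\Delta:=\int_\R|u|^{1/2}|g_\Delta(u)|\,du\to0.\tag{1e}
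\end{gather}
\addtocounter{equation}{1}%
Put $f_\Delta=f*g_\Delta$. By (1c) and (1d), $f_\Delta\to f$ in $L_2(\R)$ for every $f\in L_2(\R)$. By (1b), $\E\hH=H_\Delta$. We take measurable versions of the outputs. Their paths are locally square-integrable, so $\hH$ has continuous paths.

\begin{rem}
Conditions (1a)--(1d) are those of (Blazhievska and Zaiats 2019), with their constant $c$ absorbed into $g_\Delta$. Condition (1e) is added here. It holds for $g_\Delta(t)=\Delta g(\Delta t)$ whenever $\int|t|^{1/2}|g(t)|\,dt<\infty$. This covers both families used in that paper, the Bartlett and Laplace windows. \hfill$\triangleleft$
\end{rem}

\paragraph{Preliminary information.} Let $\hZ=\sqrt T(\hH-H_\Delta)$. The covariances and finite-dimensional distributions of $\hZ$ converge to those of
\begin{equation}\label{eq:Z}
Z(\tau)=\frac1{\sqrt2}\int_\R\big[H(\tau+s)+H(\tau-s)\big]\,d\widetilde W(s),
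\end{equation}
where $\widetilde W$ is a Wiener process; see (Blazhievska and Zaiats 2018, Theorem 3.2) and (Blazhievska and Zaiats 2019, Section 2).

Let $I_2(k)$ be the double Wiener--It\^o integral of $k\in L_2(\R^2)$ with respect to $W$. We use the following standard facts (Nourdin and Peccati 2012, Chapter 2).
\begin{itemize}
\item $I_2(k)$ depends only on the symmetric part of $k$, and $\|I_2(k)\|_\Omega\le\sqrt2\,\|k\|_2$. All moments of $I_2(k)$ are bounded in terms of its variance.
\item If $k$ is symmetric and $\mathsf K$ is its integral operator, then the cumulant of $I_2(k)$ of order $n\ge2$ is $2^{n-1}(n-1)!\tr\mathsf K^n$.
\item Let $k$ be supported in $E\times E'$, with $E\cap E'=\emptyset$, and let $s_j$ be its singular values. The Schmidt expansion gives $I_2(k)=\sum s_j\xi_j\eta_j$ with independent $N(0,1)$ variables $\xi_j,\eta_j$. Hence
\begin{equation}\label{eq:schmidt}
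\|I_2(k)\|_\Omega=\|k\|_2,\qquad \E e^{iuI_2(k)}=\prod_j(1+u^2s_j^2)^{-1/2}.
\end{equation}
\end{itemize}
By the product formula,
\begin{equation}\label{eq:kernel}
\sqrt T\,\hZ(\tau)=I_2(k_\tau),\qquad k_\tau(r,s)=\int_0^Tg_\Delta(t-r)H(t+\tau-s)\,dt .
\end{equation}
Plancherel's identity in the variable $r$ gives $\|k_\tau\|_2^2\le TM^2\|H\|_2^2$. Therefore
\begin{equation}\label{eq:varbound}
\|\hZ(\tau)\|_\Omega\le\sqrt2\,M\|H\|_2 .
\end{equation}

\paragraph{The object of study.} By (\ref{eq:Z}), $\Var Z(\theta)=0$ if and only if $H(\theta+\cdot)$ is odd. There is at most one such $\theta$, since two of them would make $H$ periodic. Shifting $H$ shifts the estimator, so we may take $\theta=0$. Then $H_\Delta$ is odd and continuous, whence $\E\hH(0)=0$. We study
$$
\zt=\hH(0)\big/\|\hH(0)\|_\Omega .
$$
The denominator is positive for large $T$ and $\Delta$ by Theorem~\ref{thm:crit}. For odd $f\in L_2(\R)$ and $0<T\le\infty$, put
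$$
V_T(f)=\int_\R\min(|t|,T)f^2(t)\,dt,\qquad \omega_T(f)=\sup_{|I|\ge1/T}\osc(f^*,I).
$$
Both quantities are finite if $T<\infty$.

\section{Limit laws of the estimator at a degenerate lag}
In this section, $H$ is odd. The first theorem requires nothing else of it.

\begin{thm}\label{thm:crit}
{\rm(I)} We have $T^2\,\Var\hH(0)\sim V_T(H_\Delta)$ and $V_T(H_\Delta)\to V_\infty(H)\in(0,\infty]$.

{\rm(II)} Along any sequence of pairs $(T,\Delta)$,
$$
\zt\Rightarrow N(0,1)\qquad\text{if and only if}\qquad\frac{\omega_T^2(H_\Delta)}{V_T(H_\Delta)}\to0 .
$$
\end{thm}

If $V_\infty(H)<\infty$, then the Hankel operator $(\Gamma\phi)(t)=\int_0^\infty H(t+s)\phi(s)\,ds$ is a Hilbert--Schmidt operator on $L_2(0,\infty)$. Its singular values $s_1\ge s_2\ge\dots$ are called the Hankel singular values of $H$.

\begin{thm}\label{thm:dich}
{\rm(I)} If $\int|t|H^2(t)\,dt<\infty$, then
$$
T\hH(0)\Rightarrow\sum_js_j\Lambda_j,
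$$
where the $\Lambda_j$ are independent and have the Laplace density $\frac12e^{-|x|}$.

{\rm(II)} If $\int|t|H^2(t)\,dt=\infty$ and $H^*\in\BMO$, then $\zt\Rightarrow N(0,1)$.

{\rm(III)} Every non-zero square-summable sequence $s_1\ge s_2\ge\dots\ge0$ occurs in {\rm(I)} for some odd $H\in L_2(\R)$.
\end{thm}

Without the $\BMO$ condition, a limit need not exist. Let $\LL$ be the class of laws with characteristic functions
\begin{equation}\label{eq:class}
\varphi(u)=e^{-p_0u^2/2}\prod_{j\ge1}(1+p_ju^2)^{-1/2},\qquad p_0\ge0,\quad p_1\ge p_2\ge\dots\ge0,\quad\sum_{j\ge0}p_j=1 .
\end{equation}

\begin{thm}\label{thm:univ}
{\rm(I)} Every limit law of $\zt$ along a sequence belongs to $\LL$.

{\rm(II)} For all $H$ in a dense $G_\delta$ subset of the space of odd $L_2$ functions, every law in $\LL$ is the limit law of $\zt$ along some sequence.
\end{thm}

\begin{rem}
Lemma~\ref{lem:osc} below shows that $V_\infty(H)<\infty$ implies $H^*\in\BMO$. Thus Theorem~\ref{thm:dich} lists exactly the limit laws of systems with $H^*\in\BMO$. The non-Gaussian ones are those whose densities are symmetric P\'olya frequency functions without a Gaussian factor (Schoenberg 1951). For instance, $s_j=1/j$ gives the logistic law. Theorem~\ref{thm:univ}(II) is an analogue of Doeblin's universal laws for sums of independent variables. \hfill$\triangleleft$
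\end{rem}

\begin{rem}\label{rem:func}
Degeneracy is not confined to odd systems. For any $H\in L_2(\R)$ and any finite signed measure $\mu$ on $[a,b]$, the statistic $\int\hH\,d\mu$ is the value at zero of the estimator of $H^\mu(t)=\int H(t+\tau)\,\mu(d\tau)$. If $H^\mu$ is not odd, the known central limit theorem is non-degenerate. If $H^\mu\ne0$ is odd, the theorems above apply. So for $H\in L_1\cap L_2$, \emph{every} such statistic with $H^\mu\neq0$ has a limit law after standardisation.

The second case occurs for every compactly supported $H$. Indeed, let $K_Y$ be the covariance function of $Y$, take $h>0$ and a large interval $[a,b]$, and put $\mu(d\tau)=[H(\tau-h)-H(\tau+h)]\,d\tau$. Then $H^\mu(t)=K_Y(t+h)-K_Y(t-h)$ is odd and non-zero. \hfill$\triangleleft$
\end{rem}

We prepare the proofs with four lemmas. Let $J=[0,T]$. For odd $f\in L_2(\R)$, define
\begin{equation}\label{eq:Q}
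Q_T(f)=I_2\big(\I_J(r)f(r-s)\big)=I_2\big(\I_J(r)\I_{J^c}(s)f(r-s)\big).
\end{equation}
The two integrals agree because $f(r-s)$ is antisymmetric on $J\times J$. The second kernel has the same singular values as the operator
$$
A_T(f):L_2(J)\to L_2(J^c),\qquad A_T(f)\phi=\I_{J^c}\cdot(f*\phi).
$$
The set $\{r\in J:r-t\notin J\}$ has measure $\min(|t|,T)$. Hence (\ref{eq:schmidt}) gives
\begin{equation}\label{eq:iso}
\E Q_T^2(f)=\tr A_T(f)^\top A_T(f)=V_T(f).
\end{equation}
We shall also use \emph{scaling}: replacing $(T,f)$ by $(1,Tf(T\,\cdot))$ does not change $V_T(f)$, $\omega_T(f)$, the singular values of $A_T(f)$, or the law of $Q_T(f)$.

For $f\ne0$, let $\nu_T(f)$ be the law of $Q_T(f)/\sqrt{V_T(f)}$. By (\ref{eq:schmidt}), it belongs to $\LL$. It has $p_0=0$, and $p_1,p_2,\dots$ are the eigenvalues of $A_T(f)^\top A_T(f)/V_T(f)$. Formula (\ref{eq:class}) can be written as
\begin{equation}\label{eq:psi}
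2\log\varphi(u)=-u^2+\sum_{j\ge1}\psi(p_ju^2),\qquad\psi(x)=x-\log(1+x)\in[0,x^2/2].
\end{equation}
Since $p_j\le1/j$, dominated convergence shows that coordinatewise convergence of $(p_j)_{j\ge1}$ implies weak convergence of the laws. The non-increasing non-negative sequences with sum at most $1$ form a compact set under coordinatewise convergence. Thus $\LL$ is weakly compact.

\begin{lem}\label{lem:red}
For every $T>0$, we have $\|T\hH(0)-Q_T(H_\Delta)\|_\Omega\le2m_\Delta\|H\|_2$.
\end{lem}
\begin{proof}
Substitute $t=r+u$ in (\ref{eq:kernel}) and use (1b). This gives
$$
k_0(r,s)-\I_J(r)H_\Delta(r-s)=\int_\R g_\Delta(u)H(r+u-s)\big[\I_J(r+u)-\I_J(r)\big]\,du .
$$
For fixed $u$, the bracket vanishes outside a set of $r$ of measure at most $2|u|$. By Minkowski's inequality, the $L_2(\R^2)$ norm of the right-hand side is at most $\sqrt2\,m_\Delta\|H\|_2$. It remains to apply $I_2$.
\end{proof}

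\begin{lem}\label{lem:osc}
There is an absolute constant $C$ such that, for all odd $f\in L_2(\R)$ and $0<T<\infty$,
$$
\tfrac17\,\omega_T(f)\le\|A_T(f)\|\le C\,\omega_T(f).
$$
\end{lem}
\begin{proof}
By scaling, we may assume $T=1$. Write $A=A_1(f)$ and $\omega=\omega_1(f)$. We let $A$ act on complex functions, which does not change its norm.

\emph{Lower bound.} Let $I$ have centre $\lambda_0$ and length $y\ge1$. Put
$$
\phi(t)=\sqrt{2y}\,e^{-(y-i\lambda_0)t}\,\I_{(0,\infty)}(t),\qquad\chi=\I_{(-\infty,0)}\cdot(f*\phi).
$$
For $n\ge0$, the restriction of $\phi$ to $[n,n+1]$ has norm at most $e^{-n}$, and $(-\infty,0)$ lies outside $[n,n+1]$. Translation invariance gives $\|\chi\|_2\le\|A\|/(1-e^{-1})$.

Let $f_-=f\I_{(-\infty,0)}$ and $\gamma=\int_{-\infty}^0f(u)e^{(y-i\lambda_0)u}\,du$. The function $f_-*\phi$ equals $f*\phi$ on $(-\infty,0)$ and equals $\gamma\phi$ on $(0,\infty)$. Hence $\chi=f_-*\phi-\gamma\phi$, and
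$$
\|\chi\|_2^2=\frac1\pi\int_\R|f_-^*(\lambda)-\gamma|^2\frac{y\,d\lambda}{y^2+(\lambda-\lambda_0)^2}\ge\frac4{5\pi y}\int_I|f_-^*-\gamma|^2 .
$$
Since $f$ is real and odd, $f^*=2i\operatorname{Im}f_-^*$. So $|f^*-2i\operatorname{Im}\gamma|\le2|f_-^*-\gamma|$, and we obtain $\osc(f^*,I)\le\sqrt{5\pi}\,\|\chi\|_2\le7\|A\|$.

\emph{Upper bound.} Write $f^*=h_1+h_2$, where $h_1$ equals the mean of $f^*$ on each cell $[n,n+1)$, $n\in\mathbf Z$. Then $h_1$ is bounded, and $\int_n^{n+1}|h_2|^2\le\omega^2$. Let $D_1,D_2$ be the Fourier multipliers with symbols $h_1,h_2$. If $\phi\in L_2[0,1]$, then $\|(\phi^*)'\|_2\le\|\phi^*\|_2$. Therefore
$$
\|h_2\phi^*\|_2^2\le\omega^2\sum_n\max_{[n,n+1]}|\phi^*|^2\le\omega^2\int_\R\big(|\phi^*|^2+2|\phi^*||(\phi^*)'|\big)\le3\omega^2\|\phi^*\|_2^2 ,
$$
that is, $\|D_2\phi\|_2\le\sqrt3\,\omega\|\phi\|_2$.

We next check that $\|h_1\|_{\BMO}\le3\omega$. An interval with $|I|\ge1$ meets at most $3|I|$ cells, so $\osc(h_1,I)\le\omega+\sqrt3\,\omega$. Adjacent values of $h_1$ differ by at most $2\omega$, as one sees from the oscillation of $f^*$ on the union of the two cells. An interval with $|I|<1$ meets at most two cells, so for it $\osc(h_1,I)\le\omega$.

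The commutator of the Hilbert transform with multiplication by $h$ has norm at most $C_0\|h\|_{\BMO}$ on $L_2(\R)$, where $C_0$ is absolute (Coifman, Rochberg and Weiss 1976). After the Fourier transform, this gives $\|[D_1,\I_{(0,\infty)}]\|\le3C_0\omega$. The same holds for $\I_{(1,\infty)}$, because $D_1$ commutes with shifts. Finally, $\I_{J^c}D_1\I_J=\I_{J^c}[D_1,\I_J]$, and hence $\|A\|\le(6C_0+\sqrt3)\,\omega$.
\end{proof}

\begin{lem}\label{lem:smooth}
Let $w_T(t)=\min(|t|,T)^{1/2}$. For $0<T<\infty$,
\begin{align}
V_T(H_\Delta-H)^{1/2}&\le m_\Delta\|H\|_2+\|(w_TH)_\Delta-w_TH\|_2,\label{eq:smV}\\
\|A_T(H_\Delta)\|&\le M\|A_T(H)\|+\sqrt2\,m_\Delta\|H\|_2.\label{eq:smA}
\end{align}
Inequality {\rm(\ref{eq:smV})} also holds for $T=\infty$ if $V_\infty(H)<\infty$.
\end{lem}
\begin{proof}
Since $|w_T(t)-w_T(t-u)|\le|u|^{1/2}$, Young's inequality gives
\begin{equation}\label{eq:comm}
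\|w_T\cdot(H*g)-(w_TH)*g\|_2\le\|H\|_2\int_\R|u|^{1/2}|g(u)|\,du
\end{equation}
for any $g\in L_1(\R)$. Taking $g=g_\Delta$ proves (\ref{eq:smV}).

Now let $\phi\in L_2(J)$ have norm one, and put $\chi=H*\phi$. Then $\|\chi\|_\infty\le\|H\|_2$, and
$$
\big(A_T(H_\Delta)\phi-g_\Delta*A_T(H)\phi\big)(t)=\int_\R g_\Delta(u)\chi(t-u)\big[\I_{J^c}(t)-\I_{J^c}(t-u)\big]\,du .
$$
As in Lemma~\ref{lem:red}, the norm of this function is at most $\sqrt2\,m_\Delta\|H\|_2$. Together with (1c), this proves (\ref{eq:smA}).
\end{proof}

The last lemma uses a theorem on matrices. Call a vector \emph{even} or \emph{odd} if reversing the order of its coordinates multiplies it by $1$ or $-1$, respectively. A real symmetric Toeplitz matrix is \emph{regular} if each of its leading principal submatrices, including the matrix itself, has simple eigenvalues whose eigenvectors alternate in parity, the largest eigenvalue having an even eigenvector. By (Landau 1994), \emph{any $N$ distinct real numbers form the spectrum of a regular $N\times N$ Toeplitz matrix.}

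\begin{lem}\label{lem:dense}
The laws $\nu_1(f)$, where $f\in L_2(\R)$ is odd and non-zero, are weakly dense in $\LL$.
\end{lem}
\begin{proof}
Given a law in $\LL$, keep a long initial segment of $p_1,p_2,\dots$, split the remaining mass into finitely many small parts, and perturb the positive weights to make them distinct. By the continuity noted after (\ref{eq:psi}), it suffices to approximate laws whose only non-zero weights are $p_1>\dots>p_m>0$, with sum $1$.

\emph{Step 1. There is a continuous even function $B$ on $[-1,1]$ such that the operator on $L_2[0,1]$ with kernel $B(t-s)$ has rank $m$ and non-zero eigenvalues $p_1,\dots,p_m$.}

For large $N$, let $R$ be a regular Toeplitz matrix with eigenvalues $\lambda_1>\dots>\lambda_N>0$, where $\lambda_j=p_j$ for $j\le m$ and $\sum_{j>m}\lambda_j\le N^{-2}$. It is positive definite and has a constant diagonal, so $|R_{ik}|\le2/N$. Let $R'$ be its leading submatrix of order $N-1$, with eigenvalues $\lambda'_1>\dots>\lambda'_{N-1}$. Interlacing gives $\lambda'_j\le\lambda_j$. Comparing traces, we get $\sum_{j<N}(\lambda_j-\lambda_j')\le2/N$.

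Fix $j\le m$, and let $v=v^{(j)}$ be a real unit eigenvector of $R$ for $p_j$. The constants in $O(\cdot)$ below depend only on $p_1,\dots,p_m$, and $|\cdot|$ is the Euclidean norm. From $p_jv_i^2\le R_{ii}$ we get $v_i=O(N^{-1/2})$. Put
$$
v'=(v_1,\dots,v_{N-1}),\qquad v''=(v_2,\dots,v_N).
$$
The coordinates of $R'v'-p_jv'$ are $-R_{iN}v_N$, so $|R'v'-p_jv'|=O(1/N)$. All eigenvalues of $R'$ except $\lambda_j'$ stay bounded away from $p_j$. Hence $|v'-w|=O(1/N)$, where $w$ is the projection of $v'$ onto the eigenspace of $\lambda'_j$.

By regularity, $v$ and $w$ have the same parity $(-1)^{j-1}$. So reversal followed by multiplication by $(-1)^{j-1}$ sends $v'$ to $v''$ and fixes $w$. It follows that $|v''-w|=O(1/N)$, and thus $|v''-v'|=O(1/N)$. The Cauchy--Schwarz inequality now yields
$$
|\sqrt N v_i-\sqrt N v_k|=O\big(\sqrt{|i-k|/N}\big).
$$
By the Arzel\`a--Ascoli theorem, along a subsequence of $N$ there are continuous functions $e_1,\dots,e_m$ on $[0,1]$ with $\max_i|\sqrt Nv_i^{(j)}-e_j(i/N)|\to0$. They are orthonormal. The spectral decomposition of $R$ gives
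$$
\max_{i,k}\Big|NR_{ik}-\sum_{j\le m}p_je_j(i/N)e_j(k/N)\Big|\to0 .
$$
Since $R_{ik}$ depends only on $|i-k|$, the continuous kernel $\sum_jp_je_j(t)e_j(s)$ depends only on $|t-s|$. This defines $B$.

\emph{Step 2. Construction of $f$.} A continuous positive definite function on $[-1,1]$ extends to a continuous positive definite function on $\R$ (Krein 1940). So $B$ is the restriction of the Fourier transform of a finite symmetric positive measure. Convolve this measure with a narrow centred Gaussian density, call the resulting density $q$, and define a real $\phi\in L_2(\R)$ by $\phi^*=\sqrt{2\pi q}$. Then truncate $\phi$ to a long interval. In this way, $B$ is approximated uniformly on $[-1,1]$ by functions $B_\phi(t)=\int\phi(t+s)\phi(s)\,ds$ with $\phi$ real and compactly supported.

For such a $\phi$, choose $L$ so that $\phi(\cdot-L)$ is supported in $(1,\infty)$, and put
$$
f(t)=\big[\phi(t-L)-\phi(-t-L)\big]/\sqrt2 .
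$$
The convolutions of these two terms with a function from $L_2[0,1]$ are supported in $(1,\infty)$ and in $(-\infty,0)$, respectively. Hence $A_1(f)^\top A_1(f)$ has kernel $B_\phi(t-s)$. As $B_\phi\to B$, its eigenvalues tend to $p_1,\dots,p_m,0,\dots$, and $V_1(f)=B_\phi(0)\to B(0)=1$. So $\nu_1(f)$ tends to the required law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
For fixed $T_0$ and $T\ge T_0$, we have $V_T(H_\Delta)\ge V_{T_0}(H_\Delta)\to V_{T_0}(H)$. Hence $\liminf V_T(H_\Delta)\ge V_\infty(H)>0$. If $V_\infty(H)<\infty$, then (\ref{eq:smV}) gives
\begin{equation}\label{eq:Vinf}
V_\infty(H_\Delta-H)\to0 .
\end{equation}
So $V_T(H_\Delta)\to V_\infty(H)$ in both cases. Lemma~\ref{lem:red} and (\ref{eq:iso}) now prove (I), and they also give
\begin{equation}\label{eq:approx}
\big\|\zt-Q_T(H_\Delta)/\sqrt{V_T(H_\Delta)}\big\|_\Omega\to0 .
\end{equation}
By (\ref{eq:psi}), the characteristic function of $\nu_T(H_\Delta)$ satisfies
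$$
\psi(p_1u^2)\le u^2+2\log\varphi(u)\le p_1u^4/2,\qquad p_1=\|A_T(H_\Delta)\|^2/V_T(H_\Delta).
$$
Thus $\nu_T(H_\Delta)$ tends to $N(0,1)$ if and only if $p_1\to0$. Lemma~\ref{lem:osc} turns this into (II).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
(I) By Lemma~\ref{lem:red}, (\ref{eq:iso}) and (\ref{eq:Vinf}), we have $\|T\hH(0)-Q_T(H)\|_\Omega\to0$. Put
$$
F_t=I_2\big(\I_{\{s<t<r\}}H(r-s)\big).
$$
This kernel has the singular values of $\Gamma$. So $F_t$ has characteristic function $\prod_j(1+u^2s_j^2)^{-1/2}$. The kernel of $F_0-F_T$ is
$$
\I_{\{s<0<r<T\}}H(r-s)-\I_{\{0<s<T<r\}}H(r-s).
$$
Exchanging $r$ and $s$ in the second term and using that $H$ is odd, we find $F_0-F_T=Q_T(H)$. Restrict the kernel of $F_t$ to $|r-t|,|s-t|<T/2$. This changes $F_0$ and $F_T$ by $o(1)$ in mean square and makes them independent. The limiting characteristic function is therefore $\prod_j(1+u^2s_j^2)^{-1}$, as claimed.

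(II) By Lemma~\ref{lem:osc}, $\|A_T(H)\|\le C\|H^*\|_{\BMO}$. By (\ref{eq:smA}) and Lemma~\ref{lem:osc} again, $\omega_T(H_\Delta)=O(1)$. Since $V_T(H_\Delta)\to\infty$, Theorem~\ref{thm:crit}(II) applies.

(III) We give the balanced realisation in full, because we also need $H\in L_2(\R)$. Let $\sigma_1>\sigma_2>\dots$ be the distinct positive terms of the sequence, with multiplicities $n_j$. Take a real Hilbert space with orthonormal basis $e_{j,l}$, $1\le l\le n_j$, and set $e_{j,0}=e_{j,n_j+1}=0$. Put $\beta_j=2^{-j}\sqrt{\sigma_j}$ and $\beta=\sum\beta_je_{j,1}$. Define
$$
\Sigma e_{j,l}=\sigma_je_{j,l},\qquad G_0x=\sum_{j,k}\frac{\beta_j\beta_k}{\sigma_j+\sigma_k}\,x_{k,1}e_{j,1},\qquad G_1e_{j,l}=\frac{e_{j,l+1}-e_{j,l-1}}j .
$$
Both $G_0$ and $G_1$ are compact. The first is symmetric; the second is skew-symmetric and commutes with $\Sigma$. The mutually adjoint operators $G_\pm=G_0\pm G_1$ satisfy
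\begin{equation}\label{eq:lyap}
G_\mp\Sigma+\Sigma G_\pm=\langle\cdot,\beta\rangle\beta .
\end{equation}
In the complexified space,
$$
\operatorname{Re}\langle G_\pm x,x\rangle=\int_0^\infty\Big|\sum_j\beta_jx_{j,1}e^{-\sigma_jt}\Big|^2dt\ge0,
$$
so $e^{-tG_\pm}$ are contractions for $t\ge0$.

Suppose that $G_\pm x=iyx$ with $y$ real. Then the last integral vanishes, and uniqueness of the Laplace transform gives $x_{j,1}=0$ for all $j$. Hence $\pm G_1x=iyx$, and induction on $l$ gives $x=0$. We now use the following theorem: a bounded $C_0$-semigroup tends strongly to zero if the spectrum of its generator meets the imaginary axis in an at most countable set and the adjoint of the generator has no eigenvalue on that axis (Arendt and Batty 1988; Lyubich and V\~u 1988). Since $G_\pm$ are compact, it shows that $e^{-tG_\pm}\to0$ strongly.

Put $(O_\pm x)(t)=\langle e^{-tG_\pm}x,\beta\rangle$ for $t>0$. By (\ref{eq:lyap}), the derivative of $\langle\Sigma e^{-tG_\pm}x,e^{-tG_\pm}x\rangle$ is $-(O_\pm x)^2(t)$. Integration gives $\|O_\pm x\|_2^2=\langle\Sigma x,x\rangle$. As $\Sigma^{1/2}$ has dense range, $O_\pm=U_\pm\Sigma^{1/2}$ with isometries $U_\pm$ into $L_2(0,\infty)$.

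Let $H$ be the odd function equal to $\langle e^{-tG_+}\beta,\beta\rangle$ for $t>0$. The operator $O_+O_-^\top=U_+\Sigma U_-^\top$ has kernel $H(t+s)$ and has the prescribed singular values. In particular, $\int_0^\infty tH^2(t)\,dt=\sum s_j^2<\infty$. Since $H$ is also bounded, $H\in L_2(\R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Statement (I) follows from (\ref{eq:approx}) and the compactness of $\LL$.

For (II), let $d$ be the L\'evy distance and let $\{\mu_i\}$ be a countable dense subset of $\LL$. Denote by $\mathcal G_{i,n}$ the set of non-zero odd $H\in L_2(\R)$ such that $d(\nu_T(H),\mu_i)<1/n$ for some $T>n$. By (\ref{eq:iso}), this set is open.

To see that it is dense, take an odd compactly supported $H_0\in L_2(\R)$. By Lemma~\ref{lem:dense}, choose $f$ with $d(\nu_1(f),\mu_i)<1/n$, and put $f^T(t)=T^{-3/4}f(t/T)$. Then $\|f^T\|_2=T^{-1/4}\|f\|_2\to0$. By scaling,
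$$
\nu_T(f^T)=\nu_1(f),\qquad V_T(f^T)=T^{1/2}V_1(f)\to\infty,
$$
whereas $V_T(H_0)$ stays bounded. Hence $\nu_T(H_0+f^T)\to\nu_1(f)$, and $H_0+f^T\in\mathcal G_{i,n}$ for large $T$.

By Baire's theorem, $\bigcap_{i,n}\mathcal G_{i,n}$ is a dense $G_\delta$ set. Let $H$ belong to it, and let $\mu\in\LL$. There are $T_n\to\infty$ with $\nu_{T_n}(H)\to\mu$. Choose $\Delta_n\to\infty$ so that $T_n\|H_{\Delta_n}-H\|_2^2\to0$. Then $V_{T_n}(H_{\Delta_n}-H)\to0$, and (\ref{eq:approx}) gives $\zeta_{T_n,\Delta_n}\Rightarrow\mu$.
\end{proof}

\section{Confidence bands and delay estimation}
In this section the kernel is smooth. Suppose that $H$ has $n$ weak derivatives in $L_2(\R)$. By the stochastic Fubini theorem, the outputs of $H',\dots,H^{(n)}$ are the successive weak derivatives of the paths of $Y$. Thus $\hH$ has $C^n$ paths, and its $j$-th derivative is the estimator of $H^{(j)}$. Bound (\ref{eq:varbound}) gives
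\begin{equation}\label{eq:deriv}
\|\hZ^{(j)}(\tau)\|_\Omega\le\sqrt2\,M\|H^{(j)}\|_2,\qquad j\le n .
\end{equation}

\subsection{The supremum of the standardised estimator}
The process $Z$ is not stationary, so it is natural to make the width of a confidence band proportional to the standard deviation of the estimator. Let $H$ be odd and $a<0<b$. Put
$$
S_{T,\Delta}=\sup_{\tau\in[a,b]}\frac{|\hZ(\tau)|}{\|\hZ(\tau)\|_\Omega},\qquad S=\sup_{\tau\in[a,b]\setminus\{0\}}\frac{|Z(\tau)|}{\|Z(\tau)\|_\Omega}.
$$
The functional central limit theorem suggests that $S_{T,\Delta}\Rightarrow S$. This is false even when $\zt$ is asymptotically normal.

\begin{thm}\label{thm:band}
Let $H$ be odd, with $H,H',H''\in L_2(\R)$. Suppose that $\zt\Rightarrow\zeta$ along a sequence. Then, along this sequence,
$$
S_{T,\Delta}\Rightarrow\max\Big\{S,\ \sqrt{\xi^2+\zeta^2}\Big\},\qquad\xi=\frac{Z'(0)}{\sqrt2\,\|H'\|_2}\sim N(0,1),
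$$
where $\zeta$ is independent of $Z$.
\end{thm}

\begin{proof}
\emph{Step 1: decorrelation.} Reflect the white noise about the point $T/2$. This preserves its law and replaces $X_\Delta(t)$ and $Y(t)$ by $X_\Delta(T-t)$ and $-Y(T-t)$. So the processes $\hZ(\tau)$ and $-\hZ(-\tau)$ have the same law. Consequently,
\begin{equation}\label{eq:decor}
\E\,\zt\hZ(\tau)=\tfrac12\,\E\,\zt\big[\hZ(\tau)+\hZ(-\tau)\big]\to0 ,
\end{equation}
because the variance of the bracket tends to $\Var[Z(\tau)+Z(-\tau)]$, which is zero by (\ref{eq:Z}).

\emph{Step 2: independence.} This is an instance of the asymptotic independence studied in (Nourdin and Rosi\'nski 2014); we give a direct argument. Let $F$ be a fixed finite linear combination of values of $\hZ$, and let $z\in\R$. Denote by $\mathsf F$ and $\mathsf K$ the symmetric operators representing $F$ and $z\zt$. Their Hilbert--Schmidt norms are bounded. Since $F$ has a Gaussian limit and its moments converge, $\tr\mathsf F^4\to0$. Hence $\|\mathsf F\|\to0$.

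For $n\ge3$, every term in the expansion of $\tr(\mathsf F+\mathsf K)^n$ that contains $\mathsf F$ is $O(\|\mathsf F\|)$, since at least two Hilbert--Schmidt factors remain. For $n=2$, the mixed term tends to zero by (\ref{eq:decor}). So the cumulants of $F+z\zt$ tend to those of the sum of the two limits taken independently. This sum is determined by its moments, because laws in $\LL$ have an exponential moment. Thus $(\zt,\hZ)$ converges to $(\zeta,Z)$ in finite-dimensional distributions, with $\zeta$ independent of $Z$.

\emph{Step 3: expansion at the degenerate lag.} Let $\varepsilon=\|\hZ(0)\|_\Omega$, so that $\varepsilon\to0$. Write
$$
\hZ(\tau)=\varepsilon\zt+\tau U_{T,\Delta}(\tau),\qquad U_{T,\Delta}(\tau)=\int_0^1\hZ'(r\tau)\,dr .
$$
By (\ref{eq:Z}), $Z$ has a version with $C^1$ paths. Put $U(\tau)=Z(\tau)/\tau$, $U(0)=Z'(0)$ and $v(\tau)=\|U(\tau)\|_\Omega$. The function $v$ is continuous. It is positive, since zero is the only degenerate lag and $v(0)=\sqrt2\,\|H'\|_2$.

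By (\ref{eq:deriv}), the variances of $U_{T,\Delta}$ are bounded, and
$$
\|U_{T,\Delta}(\tau_1)-U_{T,\Delta}(\tau_2)\|_\Omega\le M\|H''\|_2\,|\tau_1-\tau_2| .
$$
Kolmogorov's tightness criterion and Step~2 give $(\zt,U_{T,\Delta})\Rightarrow(\zeta,U)$ in $\R\times C[a,b]$. Moreover, the functions $\|U_{T,\Delta}(\tau)\|_\Omega$ and $\E\,\zt U_{T,\Delta}(\tau)$ are equicontinuous. For $\tau\ne0$ they converge to $v(\tau)$ and $0$, so they converge uniformly on $[a,b]$. Therefore, uniformly in $\tau$,
$$
\Var\hZ(\tau)=(1+o(1))\big(\varepsilon^2+\tau^2v^2(\tau)\big).
$$
It follows that $S_{T,\Delta}=(1+o(1))\,\Psi_\varepsilon(\zt,U_{T,\Delta}/v)$, where for $z\in\R$ and $y\in C[a,b]$
$$
\Psi_\varepsilon(z,y)=\sup_{\tau\in[a,b]}\big|z\cos\alpha_\varepsilon(\tau)+y(\tau)\sin\alpha_\varepsilon(\tau)\big|,\qquad\alpha_\varepsilon(\tau)=\arctan\frac{\tau v(\tau)}\varepsilon .
$$

\emph{Step 4: the limit of $\Psi_\varepsilon$.} Fix $z$, $y$ and $\delta>0$. On $|\tau|\ge\delta$, the expression under the supremum tends uniformly to $|y(\tau)|$. On $|\tau|\le\delta$, it is at most $(z^2+y^2(\tau))^{1/2}$. At $\tau=\varepsilon x$, it tends to $|z\cos\alpha+y(0)\sin\alpha|$, where $\alpha=\arctan(xv(0))$ can be any angle in $(-\pi/2,\pi/2)$. Letting $\delta\downarrow0$, we obtain
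$$
\Psi_\varepsilon(z,y)\to\max\Big\{\max_{[a,b]}|y|,\ \sqrt{z^2+y^2(0)}\Big\}.
$$
The maps $\Psi_\varepsilon$ have a common Lipschitz constant. The extended continuous mapping theorem completes the proof.
\end{proof}

\begin{cor}\label{cor:cover}
Under the assumptions of Theorem~\ref{thm:band}, let $x$ satisfy $\Pb\{S\le x\}=\gamma\in(0,1)$. Then
$$
\limsup\Pb\Big\{|\hH(\tau)-H_\Delta(\tau)|\le x\sqrt{\Var\hH(\tau)}\ \text{ for all }\tau\in[a,b]\Big\}\le\gamma\,\Pb\{|\zeta|\le x\}<\gamma .
$$
\end{cor}
\begin{proof}
The limit of $S_{T,\Delta}$ is at least $\max\{S,|\zeta|\}$. Apply the portmanteau theorem and independence. The last inequality is strict because no law in $\LL$ has bounded support.
\end{proof}

\subsection{The position of the peak}
If $H$ is even about $\theta$, then $\theta$ is a degenerate lag for $H'$. This governs the usual estimator of a delay, the point where the cross-correlogram is largest (Knapp and Carter 1976).

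\begin{thm}\label{thm:delay}
Let $H,H',H'',H'''\in L_2(\R)$, and let $H$ be even about $\theta\in(a,b)$. Assume that $\theta$ is the only point of maximum of $H$ on $[a,b]$ and that $H''(\theta)<0$. Let $\widehat\theta$ be the smallest point of maximum of $\hH$ on $[a,b]$. Put $K=H'(\theta+\cdot)$, and let $\zt^K$ be the variable $\zt$ for the odd kernel $K$. Then
$$
\frac{T\,|H''(\theta)|}{\sqrt{V_T(K_\Delta)}}\,(\widehat\theta-\theta)-\zt^K\to0\quad\text{in probability}.
$$
\end{thm}
\begin{proof}
The functions $H_\Delta^{(j)}$ tend to $H^{(j)}$ in $L_2(\R)$ for $j\le3$. By (\ref{eq:deriv}) and the Sobolev embedding, $\hH\to H$ in $C^2[a,b]$ in probability. Hence $\widehat\theta\to\theta$ in probability. With probability tending to one,
$$
0=\hH'(\widehat\theta)=\hH'(\theta)+(\widehat\theta-\theta)\big(H''(\theta)+o_{\Pb}(1)\big).
$$
Here $\hH'(\theta)$ is the value at zero of the estimator of $K$. It remains to apply Theorem~\ref{thm:crit}(I).
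\end{proof}

\section{Examples of IRF components}
We first note when $\Delta$ can be removed from the normalisation. Let $H$ be odd with $V_\infty(H)=\infty$, and suppose that for some $L$
\begin{equation}\label{eq:lowfreq}
\int_{|\lambda|>L}|(w_TH)^*(\lambda)|^2\,d\lambda=o\big(V_T(H)\big).
\end{equation}
Use (1d) on $[-L,L]$ and (1c) outside this interval. Then (\ref{eq:smV}) gives $V_T(H_\Delta-H)=o(V_T(H))$. Consequently,
\begin{equation}\label{eq:free}
V_T(H_\Delta)\sim V_T(H),\qquad\|T\hH(0)-Q_T(H)\|_\Omega^2=o\big(V_T(H)\big).
\end{equation}
Condition (\ref{eq:lowfreq}) holds if $H^*$ has bounded support. Indeed, $H=H*g$ for a Schwartz function $g$ with $g^*$ supported in some $[-L,L]$, and (\ref{eq:comm}) shows that the integral in (\ref{eq:lowfreq}) is bounded.

The first two examples concern the two kernels $H$ considered in (Blazhievska and Zaiats 2019).

\begin{expl}[\textbf{Hilbert transform of the sinc-kernel}]
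Let $H(t)=(1-\cos\pi t)/(\pi t)$, so that $|H^*|=\I_{[-\pi,\pi]}$. The mean of $(1-\cos\pi t)^2$ over a period is $3/2$. Hence $V_T(H)=3\pi^{-2}\log T+O(1)$. Theorems~\ref{thm:crit}(I) and~\ref{thm:dich}(II), with (\ref{eq:free}), give
$$
\frac T{\sqrt{\log T}}\,\hH(0)\Rightarrow N\Big(0,\frac3{\pi^2}\Big).
$$
In Theorem~\ref{thm:band}, $\xi^2+\zeta^2$ now has the $\chi^2_2$ law. So the limiting coverage of the band in Corollary~\ref{cor:cover} is at most $1-e^{-x^2/2}$. As $[a,b]$ shrinks to the origin, $S\to|\xi|$. The nominal $95\%$ value of $x$ then approaches $1.96$, and this bound approaches about $85\%$. \hfill$\Diamond$
\end{expl}

\begin{expl}[\textbf{Delayed sinc-kernel}]
Let $H(t)=\sinc(t-\theta)$, where $\sinc t=\sin(\pi t)/(\pi t)$ and $\theta\in(a,b)$. The kernel $K=\sinc'$ has a bounded transform with bounded support, and $K(t)=t^{-1}\cos\pi t+O(t^{-2})$. Thus $V_T(K)=\log T+O(1)$. Since $H''(\theta)=-\pi^2/3$, Theorem~\ref{thm:delay} gives
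$$
\frac T{\sqrt{\log T}}\,(\widehat\theta-\theta)\Rightarrow N\Big(0,\frac9{\pi^4}\Big).
$$
The height $H(\theta)$ of the peak, by contrast, is estimated only at the rate $\sqrt T$. \hfill$\Diamond$
\end{expl}

\begin{expl}[\textbf{Odd exponential kernel}]
For $H(t)=\sign(t)e^{-|t|}$, the operator $\Gamma$ has rank one and $s_1=1/2$. By Theorem~\ref{thm:dich}(I), the limit law of $T\hH(0)$ has density $e^{-2|x|}$. \hfill$\Diamond$
\end{expl}

\begin{expl}[\textbf{Slowly decaying kernel}]
Let $H(t)=\sign(t)(1+|t|)^{-\alpha}$ with $1/2<\alpha<1$. Put $f_T(t)=T^\alpha H(Tt)$ and $f(t)=\sign(t)|t|^{-\alpha}$. By dominated convergence, $w_1f_T\to w_1f$ in $L_2(\R)$. Since $w_TH$ is a multiple of $(w_1f_T)(\cdot/T)$, condition (\ref{eq:lowfreq}) holds with $L=1$. By scaling, $T^{\alpha-1}Q_T(H)$ has the law of $Q_1(f_T)$. So (\ref{eq:free}) and (\ref{eq:Q}) give
$$
T^\alpha\hH(0)\Rightarrow I_2\Big(\I_{[0,1]}(r)\,\I_{\R\setminus[0,1]}(s)\,\frac{\sign(r-s)}{|r-s|^\alpha}\Big).
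$$
This limit is of the Rosenblatt type and is not Gaussian, by (\ref{eq:schmidt}). It shows explicitly that the $\BMO$ condition cannot be dropped from Theorem~\ref{thm:dich}(II). \hfill$\Diamond$
\end{expl}

\section{Concluding remarks}
At a degenerate lag, short memory works against normality. A kernel with $\int|t|H^2(t)\,dt<\infty$ gives the rate $T$ and never a Gaussian limit. When the integral diverges, normality holds exactly when the squared oscillation of the transfer function is negligible compared with $V_T(H_\Delta)$.

The cancellation relies on both outputs being observed without noise, as they are in the SIDO model. Section~4 uses smoothness of $H$, and it does not affect bands of constant width. One question is left open: for $H^*\notin\BMO$, we have identified all subsequential limits, but not which laws in $\LL$ can be limits of the whole family $\zt$.

\section*{References}
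\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Arendt, W., and C.~J.~K. Batty. 1988. Tauberian theorems and stability of one-parameter semigroups. \emph{Trans. Amer. Math. Soc.} 306: 837--852.

Bai, S., M.~S. Ginovyan, and M.~S. Taqqu. 2015. Functional limit theorems for Toeplitz quadratic functionals of continuous time Gaussian stationary processes. arXiv:1501.05574.

Blazhievska, I. 2020. Cumulant methods in the estimation of response functions in time-invariant linear systems. Thesis, arXiv:2005.11774.

Blazhievska, I., and V. Zaiats. 2018. Estimation of impulse response functions in two-output systems. \emph{Comm. Statist. Theory Methods}, published online.

Blazhievska, I., and V. Zaiats. 2019. On cross-correlogram IRF's estimators of two-output systems in spaces of continuous functions. arXiv:1903.06446.

Bonsall, F.~F. 1984. Boundedness of Hankel matrices. \emph{J. London Math. Soc.} 29: 289--300.

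Buldygin, V., F. Utzet, and V. Zaiats. 2004. Asymptotic normality of cross-correlogram estimates of the response function. \emph{Stat. Inference Stoch. Process.} 7: 1--34.

Buldygin, V.~V., and V.~V. Zayats. 1995. On asymptotic normality of estimates for correlation functions of stationary Gaussian processes in the space of continuous functions. \emph{Ukr. Mat. Zh.} 47: 1485--1497.

Coifman, R.~R., R. Rochberg, and G. Weiss. 1976. Factorization theorems for Hardy spaces in several variables. \emph{Ann. of Math.} 103: 611--635.

Ginovyan, M.~S., and M.~S. Taqqu. 2021. A survey on limit theorems for Toeplitz type quadratic functionals of stationary processes and applications. arXiv:2102.00343.

Knapp, C.~H., and G.~C. Carter. 1976. The generalized correlation method for estimation of time delay. \emph{IEEE Trans. Acoust. Speech Signal Process.} 24: 320--327.

Krein, M.~G. 1940. Sur le probl\`eme du prolongement des fonctions hermitiennes positives et continues. \emph{Dokl. Akad. Nauk SSSR} 26: 17--22.

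Landau, H.~J. 1994. The inverse eigenvalue problem for real symmetric Toeplitz matrices. \emph{J. Amer. Math. Soc.} 7: 749--767.

Lyubich, Yu.~I., and V\~u Qu\^oc Ph\'ong. 1988. Asymptotic stability of linear differential equations in Banach spaces. \emph{Studia Math.} 88: 37--42.

Megretskii, A.~V., V.~V. Peller, and S.~R. Treil. 1995. The inverse spectral problem for self-adjoint Hankel operators. \emph{Acta Math.} 174: 241--309.

Nourdin, I., and G. Peccati. 2012. \emph{Normal Approximations with Malliavin Calculus.} Cambridge University Press.

Nourdin, I., and G. Poly. 2012. Convergence in law in the second Wiener/Wigner chaos. \emph{Electron. Commun. Probab.} 17, no.~36.

Nourdin, I., and J. Rosi\'nski. 2014. Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws. \emph{Ann. Probab.} 42: 497--526.

Ober, R. 1987. A note on a system theoretic approach to a conjecture by Peller--Khrushchev. \emph{Systems Control Lett.} 8: 303--306.

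Rochberg, R. 1987. Toeplitz and Hankel operators on the Paley--Wiener space. \emph{Integral Equations Operator Theory} 10: 187--235.

Schoenberg, I.~J. 1951. On P\'olya frequency functions. I. \emph{J. Analyse Math.} 1: 331--374.

Soshnikov, A. 2002. Gaussian limit for determinantal random point fields. \emph{Ann. Probab.} 30: 171--187.

Terrin, N., and M.~S. Taqqu. 1990. A noncentral limit theorem for quadratic forms of Gaussian stationary sequences. \emph{J. Theoret. Probab.} 3: 449--475.
\par\endgroup
\end{document}
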